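\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{note}{Note}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EP}{\mathsf{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bM}[1]{\boldsymbol{#1}}
\newcommand{\wt}{\widetilde}
\newcommand{\ML}[1]{\mathbb{M}_{\Lambda}\left[#1\right]}
\newcommand{\QL}[1]{\mathbb{Q}_{\Lambda'}\left[#1\right]}

\begin{document}
\title{The AWGN BC with MAC Feedback: A Reduction Beyond Linear Codes and the Order of Its Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-user Gaussian broadcast channel with active feedback over a Gaussian multiple access channel of signal-to-noise ratio $S$. Ben-Yishai and Shayevitz showed that this setup supports the rates of any constant-power linear code for a channel with noiseless feedback and penalized parameters. We extend their reduction to the rates of all codes. Our penalty is smaller than theirs if the noise correlation is at most the ratio of the smaller to the larger noise standard deviation, which covers independent noises and equal variances. Otherwise it is less than twice theirs. We also prove a converse of matching order. If the noise covariance is nonsingular and the channel is not physically degraded, then the least power that supports a fixed pair of positive rates exceeds the Ozarow--Leung bound by $\Theta(1/S)$ as $S\to\infty$.
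\end{abstract}

\section{Introduction}
Ozarow and Leung (OL) \cite{OL} showed that noiseless feedback helps on the additive white Gaussian noise broadcast channel (AWGN-BC). They also gave an outer bound, in which one receiver is handed both outputs. Their linear feedback code (LFC) was improved in \cite{LQG}. For independent noises the region of all LFCs was found in \cite{ASW}, and the high-power sum capacity for every noise correlation was found in \cite{GLSW}.

Achievable regions with noisy or rate-limited feedback appear in \cite{SW,VP,WW}. The converses in \cite{GLSW,RPPW} account for feedback noise, but assume passive feedback. The work closest to ours is that of Ben-Yishai and Shayevitz \cite{BS}, where the receivers code over an AWGN multiple access channel (MAC) of signal-to-noise ratio $S$. Their theorem says that any constant-power LFC for noiseless feedback can be run in this setup, provided that an amount $\nu=P/S$ is removed from the power $P$ and added as a common noise. It says nothing about other codes, or about whether a penalty is needed.

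We answer both questions. Theorem~\ref{thm:ach} extends the reduction to the rates of arbitrary codes, with $\nu=P/(S+\frac12)$ if the noise correlation $r$ is at most $\min\{\sigma_1/\sigma_2,\sigma_2/\sigma_1\}$. For larger $r$ we need twice this value, so in that range we do not claim to subsume \cite{BS}. Our reduction is an inclusion of rate regions, and does not transform a given code. Theorem~\ref{thm:conv} shows that a power penalty of order $1/S$ is unavoidable for every interactive scheme with two positive rates, when $|r|<1$ and the channel is not physically degraded. The constants in the two bounds do not match.

The construction applies the Schalkwijk--Kailath recursion \cite{SK} to a sum of messages, and completes it with one update that serves both receivers, an idea that goes back to \cite{Dueck,SW}. Its feedback link uses either the analog modulo-lattice method of \cite{BS,KZ}, or lattice quantization and computation \cite{KP,NG}. A related treatment of quantized feedback appears in \cite{MW}. The converse changes the dependence between the receivers, as Sato did \cite{Sato}, but does so conditionally on the feedback. It is close in spirit to the solution of Cover's relay problem \cite{WBO} by information-constrained transport \cite{BWO}.

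\section{Preliminaries}
Rates are in bits and $\log$ has base $2$. Entropies and informations are in nats. Boldface denotes vectors of length $N$, and $\EP(\bM U|\cT)=\frac1{2\pi e}e^{2h(\bM U|\cT)/N}$ is the conditional entropy power.

\subsection{Lattices and Rotations}
Let $\mathbb Q_\Lambda$ be the nearest point map of a lattice $\Lambda$, and let $\ML{\bM x}=\bM x-\mathbb Q_\Lambda[\bM x]$. A \emph{dither} $\bM D$ is uniform on the Voronoi cell. So is $\ML{\bM x+\bM D}$, for every $\bM x$.

\begin{lemma}\label{lem:lat}
For $0<p'<p$ there are lattices $\Lambda\subseteq\Lambda'\subset\mathbb R^N$ whose second moments tend to $p$ and $p'$ from below. Each of them, with $s$ its limiting second moment, satisfies the following.
\begin{itemize}
\item[(a)] A centered i.i.d.\ Gaussian vector, with variance at most a fixed number below $s$, leaves the Voronoi cell with probability exponentially small in $N$.
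\item[(b)] The density of a dither is at most $e^{o(N)}$ times that of a centered i.i.d.\ Gaussian vector with variance $s+o(1)$.
\end{itemize}
\end{lemma}
Nested lattices that are both Poltyrev-good and Rogers-good exist by \cite[Theorem 2]{NCL}. The first property gives (a), and the second gives (b) \cite{EZ}.

\begin{lemma}\label{lem:rot}
Let $\{O_l\}$ be at most $2^{NR}$ independent Haar orthogonal matrices. An observer knows them and two vectors $\bM r,\bM g$. Given an index $j$, these vectors are independent of $\{O_l\}_{l\ne j}$, and $j$ is independent of the matrices. Suppose that $\|\bM r\|^2\ge NA$ and $\|\bM r-O_j\bM g\|^2\le NB$ with probability tending to one. If $R<\frac12\log(A/B)$, then the observer can find $j$ with vanishing error probability.
\end{lemma}
\begin{proof}
The observer looks for $l$ with $\|O_l^{\top}\bM r-\bM g\|^2\le NB$. For $l\neq j$, the vector $O_l^{\top}\bM r$ is uniform on a sphere of radius at least $\sqrt{NA}$. Surface area is monotone on convex bodies, so a ball of radius $\sqrt{NB}$ covers at most a fraction $(B/A)^{(N-1)/2}$ of that sphere. The union bound completes the proof.
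\end{proof}

\subsection{Gaussian Inequalities}
Let $Y=X+Z$, where $Z\sim\mathcal N(0,\sigma^2)$ is independent of $X$ and $\E X^2<\infty$. We use three classical facts:
\begin{align}
\tfrac{d}{dy}\E[X|Y=y]&=\sigma^{-2}\Var(X|Y=y),\label{eq:deriv}\\
\E\Var(X|Y)&\le\sigma^2-\sigma^4/\EP(Y),\label{eq:stam}\\
\E|f(Z)-\E f(Z)|&\le2\sigma\,\E|f'(Z)|,\quad f\in C^1.\label{eq:poin}
\end{align}
The first follows by differentiation. The second combines Stam's inequality \cite{Stam} with the identity $\E\Var(X|Y)=\sigma^2-\sigma^4\mathsf J(Y)$, where $\mathsf J$ is Fisher information. The third is a case of the Maurey--Pisier inequality \cite{Pisier}.

The next lemma says that vectors of large entropy can be correlated to first order at a second-order information cost.

\begin{lemma}\label{lem:coup}
Let $\bM U,\bM V$ be independent given $\cT$, with $\E\|\bM U\|^2\le NA$ and $\E\|\bM V\|^2\le NB$. Let $\bM G$ be an independent standard Gaussian vector. Suppose that
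\[
\EP(\bM U|\cT)\,\EP(\bM V+\gamma\bM G|\cT)\ge q^2
\]
for some $\gamma,q>0$. Then for $0<\epsilon\le\frac12$ there is a law $\mathbb P'$ with the same marginals of $(\cT,\bM U)$ and $(\cT,\bM V)$, under which $I'(\bM U;\bM V|\cT)\le N\epsilon^2$ and
\[
(\E'-\E)\langle\bM U,\bM V\rangle\ge N\big[\epsilon(q-\gamma\sqrt A)-\epsilon^2\sqrt{AB}\big].
\]
\end{lemma}
\begin{proof}
Fix the value of $\cT$. Successive conditional quantiles (the Knothe map) express $\bM U$ and $\bM V+\gamma\bM G$ as triangular increasing functions of standard Gaussian vectors $\bM G_1$ and $\bM G_2$. The matrices
\[
\mathsf M_1=\E\,\bM U\bM G_1^\top,\qquad \mathsf M_2=\E(\bM V+\gamma\bM G)\bM G_2^\top
\]
are therefore triangular. If $f$ is increasing, $G$ is a standard Gaussian scalar and $f(G)$ has a density, then integration by parts and Jensen's inequality give
\[
\E\, Gf(G)\ge\E f'(G)\ge e^{\E\ln f'(G)}=\sqrt{\EP(f(G))}.
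\]
Apply this to each diagonal entry, conditionally on the earlier coordinates. Jensen's inequality and the chain rule yield
\[
(\det\mathsf M_1\det\mathsf M_2)^{1/N}\ge\sqrt{\EP(\bM U)\EP(\bM V+\gamma\bM G)}.
\]
Choose an orthogonal $O$ for which $\tr(\mathsf M_1^\top\mathsf M_2O)$ is the sum of the singular values of $\mathsf M_1^\top\mathsf M_2$. This sum is at least $N$ times the left side above.

Now set $\bM G_2=\epsilon O\bM G_1+\sqrt{1-\epsilon^2}\,\bM G_3$, with $\bM G_3$ independent and standard, and draw $\bM V$ from its conditional law given $\bM G_2$. The mutual information is at most $-\frac N2\ln(1-\epsilon^2)\le N\epsilon^2$.

Expand $\bM U$ and $\E[\bM V|\bM G_2]$ in Hermite polynomials. In $\E'\langle\bM U,\bM V\rangle$, degree zero contributes $\E\langle\bM U,\bM V\rangle$. Degree one contributes $\epsilon\tr(\mathsf M_1^\top(\mathsf M_2-\gamma\mathsf M_3)O)$, where $\mathsf M_3=\E\,\bM G\bM G_2^\top$. Bessel's inequality gives $\|\mathsf M_3\|_F^2\le N$ and $\|\mathsf M_1\|_F^2\le\E\|\bM U\|^2$. The higher degrees contribute at most $\epsilon^2(\E\|\bM U\|^2\E\|\bM V\|^2)^{1/2}$ in absolute value. Averaging over $\cT$, with the Jensen and Cauchy--Schwarz inequalities, proves the claim.
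\end{proof}

\section{Setup}
\emph{Setup 1} is the model of \cite{BS}. Terminal A holds independent uniform messages $W_1,W_2$, of rates $R_1,R_2$, for Terminals $\mathrm B_1,\mathrm B_2$. The two links are
\[
Y_{i,n}=X_n+Z_{i,n},\qquad \wt Y_n=\wt X_{1,n}+\wt X_{2,n}+\wt Z_n .
\]
The pairs $(Z_{1,n},Z_{2,n})$ are i.i.d.\ centered Gaussian with covariance $\Sigma$, variances $\sigma_i^2>0$ and correlation $r$. The noise $\wt Z_n$ is i.i.d.\ $\mathcal N(0,\wt\sigma^2)$ and independent of them.

The input $X_n$ depends on $(W_1,W_2,\wt Y^{n-1})$, and $\wt X_{i,n}$ depends on $Y_i^n$. Common randomness is allowed. The expected average powers are at most $P$ at A and $\wt P$ at each $\mathrm B_i$. We put $S=\wt P/\wt\sigma^2$ and normalize $\wt\sigma=1$. A pair is \emph{achievable} if it lies in the closure of the pairs attained with vanishing error probability.

\emph{Setup 2 with penalty $\nu\in(0,P)$} is the AWGN-BC with noiseless feedback of both outputs, and with
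\[
P_{\rm eq}=P-\nu,\qquad \Sigma_{\rm eq}=\Sigma+\nu\begin{bmatrix}1&1\\1&1\end{bmatrix}.
\]
Theorem 1 of \cite{BS} concerns constant-power LFCs for this setup with $\nu=P/S$.

We exclude throughout the trivial case $Z_1=Z_2$. Let
\[
d=\E(Z_2-Z_1)^2,\qquad w=(\sigma_1^2-r\sigma_1\sigma_2)/d .
\]
The noise $Z_c=(1-w)Z_1+wZ_2$ is independent of $Z_2-Z_1$. Its variance $\sigma_c^2=\sigma_1^2-w^2d$ is the noise level of two cooperating receivers. Note that $\sigma_2^2-\sigma_1^2=(1-2w)d$. The channel is \emph{physically degraded} if $r\in\{\sigma_1/\sigma_2,\sigma_2/\sigma_1\}$.

Write $y_i=2^{2R_i}$ and, for $\{i,j\}=\{1,2\}$,
\[
P_i^*=(y_i-1)\sigma_i^2+y_i(y_j-1)\sigma_c^2,\quad P^*=\max_iP_i^* .
\]
The OL outer bound \cite{OL,EG} states that $P\ge P^*$ is necessary, even with noiseless feedback. In Setup 2, each of $\sigma_1^2,\sigma_2^2,\sigma_c^2$ grows by $\nu$. Every code for Setup 2 therefore obeys
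\begin{equation}\label{eq:OL}
P^*+\nu y_1y_2\le P .
\end{equation}

\section{Coding Schemes}
\subsection{A Linear Scheme with Inserted Noise}
Fix $\alpha,\beta>1$, $|\lambda|<1$, $\nu>0$ and $\chi\in\{0,1\}$. Let $Z_{0,n}$ be an independent white Gaussian noise of variance $\nu$. We call $\chi=0$ the \emph{analog mode}. In the \emph{digital mode} $\chi=1$, we have $Z_{0,n}=Q_{1,n}+Q_{2,n}$. The two terms are independent with variance $\nu/2$, and $\mathrm B_i$ knows $Q_{i,n}$ before it receives $Y_{i,n}$. The scheme is
\begin{equation}\label{eq:lin}
\begin{aligned}
Y_{0,n}&=U_n+J_n+Z_{0,n},\qquad Y_{i,n}=Y_{0,n}+Z_{i,n},\\
U_{n+1}&=\alpha U_n-(\alpha-\lambda)Y_{1,n},\\
J_{n+1}&=\beta J_n-(\beta-\beta^{-1})(e_{1,n}+e_{2,n}),\\
e_{1,n}&=(1-w)Y_{1,n}-U_n-\chi Q_{1,n},\\
e_{2,n}&=wY_{2,n}-\chi Q_{2,n}.
\end{aligned}
\end{equation}
With $\bar Z=Z_c+(1-\chi)Z_0$ and $\Xi=J+Z_0+Z_1$, this becomes the stable system
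\begin{equation}\label{eq:closed}
\begin{aligned}
J_{n+1}&=\beta^{-1}J_n-(\beta-\beta^{-1})\bar Z_n,\\
U_{n+1}&=\lambda U_n-(\alpha-\lambda)\Xi_n .
\end{aligned}
\end{equation}

We run $T$ steps. For small $\delta,\varepsilon>0$, let $M_0=\lfloor\alpha^T2^{-\delta T}\rfloor$ and $M=\lfloor\beta^T2^{-\delta T}\rfloor$. The messages are integers $0\le m_0<M_0$ and $0\le m_1,m_2<M$. The pair $(m_0,m_1)$ is meant for $\mathrm B_1$, and $m_2$ for $\mathrm B_2$. The initial states are
\[
U_1=\varepsilon m_0/M_0,\qquad J_1=\varepsilon(m_1+m_2)/M .
\]
We also allow $\alpha=1$, by which we mean $U\equiv0$ and no message $m_0$.

\begin{lemma}\label{lem:share}
Each $\mathrm B_i$ can compute an integer $K_i$, and $\mathrm B_1$ can compute $\hat m_0$, such that $\hat m_0=m_0$ and $K_1+K_2=m_1+m_2$. This fails with probability at most $\eta_T=O(2^{-\delta T})$, uniformly in the messages.
\end{lemma}
\begin{proof}
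Unrolling \eqref{eq:lin} gives
\begin{align*}
U_1&=\alpha^{-T}U_{T+1}+(\alpha-\lambda)\textstyle\sum_{n\le T}\alpha^{-n}Y_{1,n},\\
J_1&=\beta^{-T}J_{T+1}+\ell_1+\ell_2,
\end{align*}
where $\ell_i=(\beta-\beta^{-1})\sum_{n\le T}\beta^{-n}e_{i,n}$. The states have bounded second moments. Hence $\mathrm B_1$ finds $m_0$ by rounding, with error probability $O(2^{-\delta T})$. It then knows every $U_n$, and thus $\ell_1$. Terminal $\mathrm B_2$ knows $\ell_2$.

With a shared $u$ uniform on $[0,1]$, put $K_1=\lfloor M\ell_1/\varepsilon+u\rfloor$ and $K_2=\lceil M\ell_2/\varepsilon-u\rceil$. Then
\[
m_1+m_2-K_2=\lfloor M\ell_1/\varepsilon+u+M\beta^{-T}J_{T+1}/\varepsilon\rfloor .
\]
This differs from $K_1$ with probability at most $M\beta^{-T}\E|J_{T+1}|/\varepsilon$.
\end{proof}

Thus the single \emph{update}
\begin{equation}\label{eq:upd}
m_1-K_1\equiv K_2-m_2\pmod M
\end{equation}
lets both receivers finish. Terminal A can form it once it learns either $K_i$ modulo $M$.

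\subsection{Modulo-Lattice Scheme with Rotations}
For $i=0,1,2$, fix a stable linear predictor $\hat Y_{i,n}$ of $Y_{i,n}$ from $Y_i^{n-1}$. In the digital mode $\mathrm B_i$ may also use $Q_i^n$. Let $V_i$ be the stationary variance of the prediction error. Variances without a time index refer to the stationary regime.

\begin{lemma}\label{lem:scheme}
The pair $(\log\alpha\beta,\log\beta)$ is achievable in Setup 1 if
\begin{gather}
\Var Y_0<P,\qquad \beta^2V_i<P+\sigma_i^2\quad(i=1,2),\label{eq:fwd}\\
(1+\chi)\beta^2V_0<\nu(S+\tfrac12).\label{eq:fb}
\end{gather}
\end{lemma}
\begin{proof}
Every signal in \eqref{eq:lin}, and every prediction error, is a truncation of its stationary moving average plus a message-dependent mean. So its variance never exceeds the stationary value. By stability its mean is $O(\varepsilon)$, uniformly in time. Terminal A knows the messages, and we let it include this mean in $\hat Y_{0,n}$.

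Define $p$ by $p+\frac12=(S+\frac12)/\beta^2$, and let $a=p/(p+\frac12)$. Since $V_0\ge\nu$, condition \eqref{eq:fb} gives $\frac12<p<S$. It also lets us choose
\[
a<p'<\frac{p\,\nu}{(1+\chi)V_0}\le p .
\]
Take $\Lambda,\Lambda'$ from Lemma~\ref{lem:lat}. Put $\gamma^2=a/\nu$ in the analog mode and $\gamma^2=2p'/\nu$ in the digital mode. In both modes $\gamma^2V_0<p$. Finally, fix $P'<P$ such that \eqref{eq:fwd} holds with $P'$ in place of $P$.

A \emph{frame} runs $N$ copies of \eqref{eq:lin} in parallel. Each step takes a feedback block and then a forward block, both of length $N$. As in \cite{BS}, two independent sessions alternate, so neither link is idle. By linearity, $\bM U+\bM J=\bM C+\bM L_1+\bM L_2$ at each step, where A knows $\bM C$ from the messages and $\mathrm B_i$ knows $\bM L_i$ from its past. The step proceeds as follows, with fresh common randomness.

\begin{itemize}
\item In the analog mode $\mathrm B_i$ sets $\bM u_i=\gamma\bM L_i$. In the digital mode it uses a dither $\bM D_i'$ of $\Lambda'$ and sets
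\[
\bM u_i=\QL{\gamma\bM L_i+\bM D'_i},\quad \gamma\bM Q_i=\bM u_i-\bM D'_i-\gamma\bM L_i .
\]
It then forms $\bM s_i=\ML{\bM u_i+\bM D_i}$, with a dither $\bM D_i$ of $\Lambda$.

\item Terminal $\mathrm B_i$ sends $\bM s_i$ plus a data word. That word is a fixed vector of power $S-p$, rotated by a Haar matrix selected by the data. Terminal A decodes the two data words successively and subtracts them.

\item Terminal A multiplies the remainder by $a$ and subtracts $\bM D_1+\bM D_2$. Modulo $\Lambda$, the result is $\bM u_1+\bM u_2+\bM Z_{\rm e}$, where
\[
\bM Z_{\rm e}=a\wt{\bM Z}-(1-a)(\bM s_1+\bM s_2).
\]
This noise has limiting power $a^2+2p(1-a)^2=a$. In the analog mode we define $\bM Z_0=\bM Z_{\rm e}/\gamma$. In the digital mode A removes $\bM Z_{\rm e}$ by rounding to $\Lambda'$, and subtracts $\bM D_1'+\bM D_2'$. In either mode it now has $\gamma(\bM L_1+\bM L_2+\bM Z_0)$ modulo $\Lambda$.

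\item Terminal A adds $\gamma(\bM C-\hat{\bM Y}_0)$ and applies $\mathbb M_\Lambda$. This reveals $\bM Y_0$ whenever $\gamma(\bM Y_0-\hat{\bM Y}_0)$ is in the Voronoi cell of $\Lambda$.

\item Let $\bM\Pi$ be a shared i.i.d.\ Gaussian vector of variance $P'-\Var Y_{0,n}$. To convey a common index $j$, Terminal A sends $O_j(\bM Y_0+\bM\Pi)$, where the $O_l$ are Haar matrices. If this vector has power above $P$, it sends zero instead.

\item Terminal $\mathrm B_i$ decodes $j$ using $\bM g=\hat{\bM Y}_i+\bM\Pi$. It applies $O_j^\top$ and subtracts $\bM\Pi$, which leaves $\bM Y_i=\bM Y_0+O_j^\top\bM Z_i$.
\end{itemize}

All three power constraints hold. To bound the errors, fix $T$ and the number of frames, and let $N\to\infty$. Until its first failure, the system agrees with a coupled system in which all block decisions are correct and nothing is clipped. It suffices to analyze the latter.

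In the coupled system the rotated noise pairs are i.i.d.\ with covariance $\Sigma$. The vectors $\bM s_i$ and $\gamma\bM Q_i$ are distributed as dithers. Each of these is independent of everything generated before it. If we replace the $\bM s_i,\bM Q_i$ by the Gaussian vectors of Lemma~\ref{lem:lat}(b), we get $N$ independent copies of \eqref{eq:lin}, with inserted variance $\nu+o(1)$. Only a fixed number of vectors is replaced. Hence any event that is exponentially unlikely for these copies is also exponentially unlikely in the coupled system.

Both lattice decisions therefore succeed, because $a<p'$ and $\gamma^2V_0<p$. All empirical powers concentrate, so clipping is unlikely for small $\varepsilon$. By Lemma~\ref{lem:rot} and \eqref{eq:fwd}, for small $\varepsilon$ both receivers decode $j$ at rate $\log\beta$. Each data word is isotropic and independent of the other terms on the MAC, and so is asymptotically orthogonal to them. By Lemma~\ref{lem:rot}, the data words can carry any total rate below
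\[
\tfrac12\log\frac{1+2S}{1+S+p}+\tfrac12\log\frac{1+S+p}{1+2p}=\log\beta .
\]

After a frame ends, the data words of the next frame report $K_1$ modulo $M$ for some copies and $K_2$ modulo $M$ for the others. The copies are split in proportion to the two data rates. The indices $j$ of the frame after that carry the updates \eqref{eq:upd}. Each transfer needs rate $\frac1T\log M\le\log\beta-\delta$, which is available.

By Lemma~\ref{lem:share}, at most $2\eta_TN$ copies of a frame are wrong, with probability tending to one. We correct them with outer codes of relative distance $5\eta_T$ across the copies. By the Gilbert--Varshamov bound, this costs at most a fraction $5\eta_T$ of the rate, plus one bit per message symbol. Now let $T$ and the number of frames grow, and let $\delta\to0$.
\end{proof}

\section{Main Result}
\subsection{The Reduction}
\begin{theorem}\label{thm:ach}
Label the receivers so that $R_1\ge R_2$, and put
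\[
\kappa=\begin{cases}y_1\min\{y_2,2\}&\text{if }r\sigma_2\le\sigma_1,\\ y_1y_2\min\{y_2,2\}&\text{otherwise.}\end{cases}
\]
Then $(R_1,R_2)$ is achievable in Setup 1 whenever
\begin{equation}\label{eq:main}
P^*\le P\Big(1-\frac{\kappa}{S+\frac12}\Big).
\end{equation}
\end{theorem}
\begin{proof}
If $R_2=0$, no feedback is needed. Otherwise we lower the rates slightly, so that $R_1>R_2>0$ and \eqref{eq:main} is strict. Set $\beta^2=y_2$, $\alpha^2=y_1/y_2$ and $k=\alpha^2-1$. Take $\chi=1$ if $y_2>2$, and $\chi=0$ otherwise. The condition $r\sigma_2\le\sigma_1$ means $w\ge0$. Set
\begin{equation}\label{eq:nu}
\nu=\frac{(1+\chi)P}{S+\frac12}\cdot\begin{cases}1&\text{if }w\ge0,\\y_2&\text{if }w<0,\end{cases}
\end{equation}
and $\nu'=\nu y_2^{1-\chi}$. Our hypothesis now reads
\begin{equation}\label{eq:hyp}
P^*+y_1\nu'<P .
\end{equation}
It remains to choose $\lambda$ and the predictors so that Lemma~\ref{lem:scheme} applies.

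\emph{Variances.} Write $\alpha\lambda=1+kt$. Then $\alpha^2(1-\lambda^2)=k(1-2t-kt^2)$. So $|\lambda|<1$ holds for $t$ in an open interval $\mathcal I$, with $0\in\mathcal I\subset(-\infty,\frac12)$.

Let $z$ be the unit delay, and let $B_\beta=(1-\beta z)/(1-z/\beta)$. This filter has constant modulus $\beta$ on the unit circle. By \eqref{eq:closed},
\[
\Xi=B_\beta\bar Z+\chi Z_0+(Z_1-Z_c),\qquad Y_1=\frac{1-\alpha z}{1-\lambda z}\,\Xi .
\]
The three terms of $\Xi$ are independent and white. Hence $\Xi$ is white, with variance $(y_2-1)\sigma_c^2+\nu'+\sigma_1^2$.

All three terminals use the prediction error filter
\[
H=\frac{1-\lambda z}{1-z/\alpha}=1+kt-\frac{kt}{1-z/\alpha}.
\]
It is monic, and its squared norm is $1+kt^2$. Since $HY_1=B_\alpha\Xi$, we have $V_1=\alpha^2\Var\Xi$. By \eqref{eq:hyp},
\begin{equation}\label{eq:V1}
y_2V_1=P_1^*+y_1\nu'+\sigma_1^2<P+\sigma_1^2 .
\end{equation}
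The expression for $Y_1$ also gives
\begin{equation}\label{eq:g}
\Var Y_0+\sigma_1^2=g(t)V_1,\quad g(t)=\frac{1-2t}{1-2t-kt^2}.
\end{equation}

The signals $Y_2$ and $Y_0$ equal $Y_1+\Gamma$, with $\Gamma=Z_2-Z_1$ and $\Gamma=-Z_1$ respectively. Future values of $\Gamma$ are independent of $\Xi_n$, so
\[
\sum_{j\ge0}\E[(HY_1)_n\Gamma_{n-j}]z^j=B_\alpha(z)\sum_{j\ge0}\E[\Xi_n\Gamma_{n-j}]z^j .
\]
This series equals $\E Z_1\Gamma$ at $z=0$ and vanishes at $z=1/\alpha$. The second form of $H$ then gives $\E[HY_1\cdot H\Gamma]=(1+kt)\E Z_1\Gamma$. Therefore
\[
\Var H(Y_1+\Gamma)=V_1+2(1+kt)\E Z_1\Gamma+(1+kt^2)\E\Gamma^2 .
\]
Using $\E Z_1(Z_2-Z_1)=-wd$, we obtain
\begin{align}
V_2&=V_1+d\,[1-2w+k(t^2-2wt)],\label{eq:V2}\\
V_0&=V_1-\sigma_1^2-kt(2-t)\sigma_1^2 .\label{eq:V0}
\end{align}

\emph{The forward link.} If $w\in\mathcal I$ and $g(w)\le y_2$, take $t=w$. Then \eqref{eq:V2} and \eqref{eq:hyp} give
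\[
y_2V_2=P_2^*+y_1\nu'+\sigma_2^2<P+\sigma_2^2 .
\]
Otherwise, note that $g(0)=1$ and that $g\to\infty$ at both ends of $\mathcal I$. So there is $t\in\mathcal I$ between $0$ and $w$ with $g(t)=y_2$. For this $t$, equation \eqref{eq:V2} gives
\[
y_2(V_2-V_1)-(\sigma_2^2-\sigma_1^2)=\frac{2kd\,t(t-w)(1-t)}{1-2t-kt^2}\le0 .
\]
By \eqref{eq:V1}, again $y_2V_2<P+\sigma_2^2$. In both cases $g(t)\le y_2$, so \eqref{eq:V1} and \eqref{eq:g} give $\Var Y_0<P$. This proves \eqref{eq:fwd}.

\emph{The feedback link.} If $w\ge0$, then $0\le t<\frac12$. By \eqref{eq:V0} and \eqref{eq:V1}, $y_2V_0\le y_2V_1-\sigma_1^2<P$. If $w<0$, Terminal A uses the zero predictor instead, so $V_0=\Var Y_0<P$. In either case \eqref{eq:nu} implies \eqref{eq:fb}.
\end{proof}

\begin{corollary}\label{cor:red}
Suppose that $r\le\min\{\sigma_1/\sigma_2,\sigma_2/\sigma_1\}$ and $S>\frac12$. Then every pair achieved by any code for Setup 2 with $\nu\ge P/(S+\frac12)$ is achievable in Setup 1. For arbitrary $r$ and $S>\frac32$, the same holds with $\nu\ge2P/(S+\frac12)$.
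\end{corollary}
\begin{proof}
We have $\kappa\le y_1y_2$ in the first case, and $\kappa\le2y_1y_2$ always. So \eqref{eq:OL} implies \eqref{eq:main}.
\end{proof}

\begin{note}
In the first case Theorem~\ref{thm:ach} gives more than the corollary. By \eqref{eq:OL}, the reduction of \cite{BS} loses a fraction at least $2^{2(R_1+R_2)}/S$ of the power, relative to $P^*$. The fraction lost in \eqref{eq:main} is below $2\cdot2^{2\max\{R_1,R_2\}}/S$.
\end{note}

\subsection{The Converse}
\begin{theorem}\label{thm:conv}
Suppose that $|r|<1$, that the channel is not physically degraded, and that $R_1,R_2>0$. There is a constant $c>0$, depending only on $\Sigma$ and (continuously) on the rates, such that for every $S$ the pair is achievable in Setup 1 only if
\[
P\ge P^*+\frac{c}{1+S}.
\]
\end{theorem}
\begin{proof}
The rates are not ordered here, so by symmetry it suffices to prove the bound with $P_2^*$ in place of $P^*$.

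Put $b=r\sigma_1/\sigma_2\ne1$ and $\tau=\sigma_1^2(1-r^2)>0$. Write $Z_1=bZ_2+Z'+Z''$, where $Z',Z''$ are $\mathcal N(0,\tau/2)$ and independent of each other and of $Z_2$. Then
\begin{equation}\label{eq:sc}
\sigma_c^{-2}=\sigma_2^{-2}+(1-b)^2/\tau .
\end{equation}
Hence $\eta=\frac12(y_1-1)(\sigma_2^2-\sigma_c^2)$ is positive. We may assume that $P\le P_2^*+\eta$, since otherwise $c=\eta$ works. Set $A=P_2^*+\eta+\sigma_1^2$.

Consider codes of length $N$ with vanishing error. By the continuity of $c$, we may take their rates to be $R_1,R_2$. Conditioning on $W_2$, or on $W=(W_1,W_2)$, will always include the common randomness. We write $I(W_1;\bM Y_1)$ for the information given that randomness, and $\Eb$ for expectation averaged over time. Define
\begin{align*}
\mu_n&=bY_{2,n}+(1-b)X_n, & \psi_n&=\E[\mu_n|W_2,Y_2^n],\\
v_n&=\Var(Y_{1,n}|W_2,Y_2^n), & \bar v&=\Eb\, v_n .
\end{align*}
Since $Y_{1,n}=\mu_n+Z_n'+Z_n''$, we have
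\[
v_n=\tau+(1-b)^2\Var(X_n|W_2,Y_2^n)
\]
and $\E\|\bM Y_1-\bM\psi\|^2=N\bar v$. Let $\EP_2=\EP(\bM Y_2|W_2)$, and define the slack
\[
\Delta=\frac12\ln\frac{\EP_2\,\bar v}{\sigma_2^2\,\tau}-\frac1NI(W_1;\bM Y_1).
\]

\emph{Step 1: slack costs power.} Fano's inequality gives
\begin{equation}\label{eq:fano}
\EP_2\le\frac{P+\sigma_2^2}{y_2}+o(1),\quad (y_1-o(1))e^{2\Delta}\le\frac{\EP_2\bar v}{\sigma_2^2\tau}.
\end{equation}
Apply \eqref{eq:stam} given $(W_2,Y_2^{n-1})$, and average using Jensen's inequality. This gives $\bar v\le\tau+(1-b)^2(\sigma_2^2-\sigma_2^4/\EP_2)$. By \eqref{eq:sc},
\[
\frac{\EP_2\bar v}{\sigma_2^2\tau}\le1+\frac{\EP_2-\sigma_2^2}{\sigma_c^2}.
\]
Thus, if $\Delta\ge\Delta_0$ for all large $N$, then
\begin{equation}\label{eq:cost}
P\ge P_2^*+2y_1y_2\sigma_c^2\Delta_0 .
\end{equation}

\emph{Step 2: small slack makes $v_n$ nearly constant.} Conditioning on $\wt{\bM Z}$ shows that $h(\bM Y_1,\bM Y_2|W)\ge Nh(Z_1,Z_2)$. Also, $h(\bM Y_1|\bM Y_2,W_2)\le\frac N2\Eb\ln(2\pi ev_n)$. Since $I(W_1;\bM Y_1)\le I(W_1;\bM Y_1,\bM Y_2|W_2)$, we get
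\[
2\Delta\ge-\Eb\ln(v_n/\bar v)\ge0 .
\]
The middle term is a divergence, because $v_n/\bar v$ has mean one. Pinsker's inequality gives
\begin{equation}\label{eq:pins}
\Eb\,|v_n/\bar v-1|\le2\sqrt\Delta .
\end{equation}
Our assumption on $P$ and \eqref{eq:fano} give $\EP_2\le y_1\sigma_2^2-\eta+o(1)$. Together with $\Delta\ge0$ and \eqref{eq:fano}, this yields, for large $N$,
\begin{equation}\label{eq:vbar}
1-\tau/\bar v\ge\eta/(2y_1\sigma_2^2).
\end{equation}

\emph{Step 3: separating the receivers.} Put
\[
\Theta_n=\mu_n+Z_n',\quad F_n=\wt X_{1,n}+\wt Z_n,\quad \cT=(W,\bM\Theta,\bM F).
\]
Since $\wt Y_n=F_n+\wt X_{2,n}$, the input $X_n$ is a function of $\mathcal F_n=(W,F^{n-1},Y_2^{n-1})$. Let $\phi_s$ be the $\mathcal N(0,s)$ density. Given $W$, the joint density of $(\bM Y_1,\bM Y_2,\bM\Theta,\bM F)$ is
\begin{multline*}
\textstyle\prod_n\phi_{\sigma_2^2}(Y_{2,n}-X_n)\,\phi_{\tau/2}(\Theta_n-\mu_n)\\
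\textstyle\times\prod_n\phi_{\tau/2}(Y_{1,n}-\Theta_n)\,\phi_1(F_n-\wt X_{1,n}).
\end{multline*}
The first product does not involve $\bM Y_1$, and the second does not involve $\bM Y_2$. So $\bM Y_1$ and $\bM Y_2$ are independent given $\cT$.

The entropy of this density is $N[h(Z_2)+h(Z')+h(Z'')+h(\wt Z)]$. By the chain rule,
\begin{align*}
\tfrac1Nh(\bM Y_2,\bM\Theta,\bM F|W)&\le h(Z_2,Z')+\tfrac12\ln 2\pi e(1+S),\\
\tfrac1Nh(\bM Y_1,\bM\Theta,\bM F|W)&\le h(Z'',\wt Z)+\tfrac12\ln 2\pi eA .
\end{align*}
Subtracting these from the joint entropy gives
\begin{equation}\label{eq:EP}
\EP(\bM Y_1|\cT)\ge\frac{\tau}{2(1+S)},\qquad \EP(\bM Y_2|\cT)\ge\frac{\sigma_2^2\tau}{2A}.
\end{equation}

\emph{Step 4: recoupling.} Let $\mathbb P'$ be any law with the same marginals of $(\cT,\bM Y_1)$ and $(\cT,\bM Y_2)$, and with $I'=I'(\bM Y_1;\bM Y_2|\cT)$ finite. By Step 3, its divergence from the true law is $I'$. We regard $\bM X,\bM\mu,\bM\psi,\bM Z_2$ as functions of $(\cT,\bM Y_2)$, and $\wt{\bM Z}$ as a function of $(\cT,\bM Y_1)$. Their laws are therefore unchanged. Since $I(W_1;\bM Y_1)$ is also unchanged,
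\[
I(W_1;\bM Y_1)\le h(\bM Y_2|W_2)+h'(\bM Y_1|\bM Y_2,W_2)-h'(\bM Y_1,\bM Y_2|W).
\]
Comparison with a Gaussian density gives
\[
h'(\bM Y_1|\bM Y_2,W_2)\le\tfrac N2\ln2\pi\bar v+\tfrac1{2\bar v}\E'\|\bM Y_1-\bM\psi\|^2 .
\]
The true density of $(\bM Y_1,\bM Y_2,\bM F)$ given $W$ is $\prod_n\phi_{\sigma_2^2}(Z_{2,n})\phi_\tau(Y_{1,n}-\mu_n)\phi_1(\wt Z_n)$. The entropy $h'(\bM Y_1,\bM Y_2,\bM F|W)$ is the cross entropy with this density, minus a divergence that is at most $I'$. Moreover $h'(\bM F|\bM Y_1,\bM Y_2,W)\le Nh(\wt Z)$. Hence
\begin{multline*}
h'(\bM Y_1,\bM Y_2|W)\ge Nh(Z_2)+\tfrac N2\ln2\pi\tau\\+\tfrac1{2\tau}\E'\|\bM Y_1-\bM\mu\|^2-I' .
\end{multline*}
Under the true law both quadratic terms equal $N/2$. Under $\mathbb P'$ only their cross terms change. Combining the last three displays, we obtain
\begin{equation}\label{eq:recouple}
N\Delta\ge(\E'-\E)\langle\bM Y_1,\bM\zeta\rangle-I',\quad \bM\zeta=\frac{\bM\psi}{\bar v}-\frac{\bM\mu}{\tau}.
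\end{equation}
Note that $\E\|\bM Y_1\|^2\le NA$ and $\E\|\bM\zeta\|^2\le4NA/\tau^2$.

\emph{Step 5: the entropy of $\bM\zeta$.} Given $\mathcal F_n$, the variable $\zeta_n$ is a smooth function of $Y_{2,n}$. By \eqref{eq:deriv}, its derivative is
\[
\theta+\frac{v_n/\bar v-1}{(1-b)\sigma_2^2},\qquad \theta=\Big(1-\frac\tau{\bar v}\Big)\frac{\sigma_1^2-r\sigma_1\sigma_2}{\tau(1-b)\sigma_2^2}.
\]
The channel is not physically degraded, so \eqref{eq:vbar} gives $|\theta|\ge\theta_0>0$. Here $\theta_0$ depends only on $\Sigma$ and the rates.

Given $\mathcal F_n$, the output $Y_{2,n}$ is Gaussian with variance $\sigma_2^2$. By \eqref{eq:poin} and \eqref{eq:pins}, there are functions $f_n$ such that
\[
\zeta_n=\theta Y_{2,n}+f_n(\mathcal F_n)+\rho_n,\qquad \Eb|\rho_n|\le c_1\sqrt\Delta,
\]
where $c_1=4/(|1-b|\sigma_2)$.

Let $\bM\xi=\bM\zeta+\gamma\bM G$, where $\bM G$ is independent and standard Gaussian, $\gamma>0$ and $\gamma\ge c_1\sqrt\Delta$. Put $\mathcal H_n=(\cT,Y_2^{n-1})$, which determines $\mathcal F_n$ and $\zeta^{n-1}$. Then $h(\bM\xi|\cT)\ge\sum_nh(\xi_n|\mathcal H_n)$. Expanding $I(\xi_n;Y_{2,n}|\mathcal H_n)$ in both ways gives
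\[
h(\xi_n|\mathcal H_n)=h(\gamma G_n)+h(Y_{2,n}|\mathcal H_n)-h(Y_{2,n}|\xi_n,\mathcal H_n).
\]
The last entropy is at most $h((\rho_n+\gamma G_n)/\theta)$. A variable with mean absolute value $s$ has entropy at most $\ln(2es)$. So the time average of the last entropy is at most $\ln(4e\gamma/|\theta|)$. It follows that
\begin{equation}\label{eq:xi}
\EP(\bM\xi|\cT)\ge\frac{\pi\theta^2}{8e}\EP(\bM Y_2|\cT)\ge\frac{\theta_0^2}{7}\EP(\bM Y_2|\cT).
\end{equation}

\emph{Step 6: conclusion.} Set
\[
q^2=\frac1{1+S}\min\Big\{1,\frac{\theta_0^2\sigma_2^2\tau^2}{28A}\Big\},\qquad\gamma=\frac q{2\sqrt A}.
\]
If $c_1\sqrt\Delta>\gamma$, then $\Delta>q^2/(4Ac_1^2)$.

Otherwise, \eqref{eq:EP} and \eqref{eq:xi} let us apply Lemma~\ref{lem:coup} to $\bM Y_1$ and $\bM\zeta$. We extend the resulting law by drawing $\bM Y_2$ from its conditional law given $(\bM\zeta,\cT)$, which adds no information. Put $c_2=1+2A/\tau$ and $\epsilon=q/(4c_2)$. Then \eqref{eq:recouple} gives
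\[
\Delta\ge\epsilon q/2-c_2\epsilon^2=q^2/(16c_2).
\]
In both cases $(1+S)\Delta$ is at least a positive constant that depends only on $\Sigma$ and, continuously, on the rates. The theorem follows from \eqref{eq:cost}.
\end{proof}

\begin{corollary}\label{cor:order}
Under the assumptions of Theorem~\ref{thm:conv}, let $P_{\min}(S)$ be the infimum of the powers at which $(R_1,R_2)$ is achievable in Setup 1. For $S+\frac12>\kappa$,
\[
\frac c{1+S}\le P_{\min}(S)-P^*\le\frac{\kappa P^*}{S+\frac12-\kappa}.
\]
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:ach} and~\ref{thm:conv}.
\end{proof}

\begin{note}
Fix $P$ and a channel as in Theorem~\ref{thm:conv}. Then Corollary~\ref{cor:red} cannot hold with $\nu=o(1/S)$. Indeed, noiseless feedback can simulate a MAC of any quality, so by Theorem~\ref{thm:ach} Setup 2 attains equality in \eqref{eq:OL} with $R_1=R_2$. If that pair is achievable in Setup 1, then Theorem~\ref{thm:conv} forces $\nu y_1y_2\ge c/(1+S)$.
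\end{note}

\section{Example - The Symmetric Channel}
Let $\sigma_1=\sigma_2=1$. We use the digital mode with $\alpha=1$ and $\beta^2=y$, and take the predictors $\hat Y_0=0$ and $\hat Y_i=Q_i$. Put $x=(y-1)\sigma_c^2+\nu$. By Lemma~\ref{lem:scheme}, the sum rate $\log y$ is achievable with equal rates if
\begin{equation}\label{eq:sym}
x<P,\quad y(1+x-\tfrac\nu2)<1+P,\quad 2yx<\nu(S+\tfrac12).
\end{equation}

The example in \cite{BS} has $r=0$, $P=10$ and $S=100$. Here $\sigma_c^2=\frac12$, and \eqref{eq:sym} holds with $y=4.15$ and $\nu=0.142$. For comparison, \eqref{eq:OL} implies that a sum rate $\log y$ in Setup 2 satisfies $y/2+(\frac12+\nu)y^2\le11$. The reduction of \cite{BS} has $\nu=0.1$, and the OL bound corresponds to $\nu=0$. The resulting sum rates, in bits, are as follows.

\begin{center}
\begin{tabular}{lr}
\hline
No feedback & $1.730$\\
Any code obtained from \cite[Theorem 1]{BS} & $<1.959$\\
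Best LFC with noiseless feedback \cite{ASW} & $2.048$\\
Scheme \eqref{eq:sym}, with MAC feedback & $2.053$\\
OL outer bound & $2.076$\\
\hline
\end{tabular}
\end{center}

At these parameters the noisy MAC thus supports a larger sum rate than any linear code does with noiseless feedback. By Theorem~\ref{thm:conv}, no finite $S$ reaches the last line of the table.

Finally, let $r=-1$, so that $\sigma_c=0$ and $x=\nu$. If $S\ge2P+\frac32$, then \eqref{eq:sym} holds for every $1<y<1+P$ and small $\nu$. Both users then attain their single-user capacity, and the capacity region of Setup 1 is the square $[0,\frac12\log(1+P)]^2$. Hence the assumption $|r|<1$ cannot be dropped from Theorem~\ref{thm:conv}.

\end{document}
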